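\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\what}{\widehat}
\newcommand{\wtilde}{\widetilde}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{On the Asymptotic Normality of the Max--Spectrum Estimator:
A Short Proof by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Stoev and Michailidis that the
max--spectrum estimator of the tail exponent is asymptotically normal for
$m$--dependent time series. The estimator is a Lipschitz function of the
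log--block--maxima on a single scale, and these are close in $L^1$ to the
logarithms of independent Fr\'echet variables. The theorem then follows from the
central limit theorem for one fixed i.i.d.\ sequence. No second moment of the
block--maxima of the data has to be estimated. The proof is self--contained and
covers the original hypotheses and range of scales. We also correct a misprint
in the limiting variance and show that one of the two regularity conditions can
be omitted.

\medskip
\noindent{\it Keywords:} tail exponent, max--spectrum, block--maxima,
$m$--dependence, quantile coupling.
\end{abstract}

\section{Introduction}\label{s:intro}

Insurance claims, traded volumes and file sizes are often modeled by laws whose
tails decay like a power. We consider a positive random variable $X$ whose
cumulative distribution function (c.d.f.) $F$ satisfies
\begin{equation}\label{e:tail}
 1-F(x)\sim\sigma_0^\alpha x^{-\alpha},\quad\text{as }x\to\infty,
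\end{equation}
with $\sigma_0>0$. The parameter to be estimated is the {\it tail exponent}
$\alpha>0$.

The classical estimator of \citet{hill} uses the top order statistics. The
{\it max--spectrum} estimator of \citet{smt} uses instead the rate at which
maxima over dyadic blocks grow with the block size. These authors proved its
asymptotic normality for independent and identically distributed (i.i.d.) data.
The extension to $m$--dependent time series is the main result, Theorem 3.1, of
\citet{sm}. Under the same conditions, \citet{hsm} used the max--spectrum to
estimate the extremal index. For strongly mixing series and a single block size,
\citet{bs} proved a central limit theorem for block--maxima, in which moment
bounds and control of the bias are hypotheses.

The only proof of the Stoev--Michailidis theorem known to us is the original
one. It trims the last $m$ observations from each block on each scale and
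applies to the trimmed maxima the limit theorem for independent data
\citep[Theorem 4.1]{smt}. The trimming error is then bounded in mean square.
This takes rates of convergence for logarithmic moments of maxima and three
further lemmas: a variance inequality, convergence in probability, and uniform
integrability.

Our aim is to replace all of this with one first--moment estimate. Two
observations make that possible. First, the estimator is a Lipschitz function of
the log--block--maxima on {\it one} scale. So we trim on that scale only, and
couple the trimmed maxima with exact Fr\'echet variables. Second, trimming can
only decrease a maximum, so the $L^1$ norm of the trimming error is a difference
of two means. Both errors are thereby controlled by the same integral of a
difference of c.d.f.'s. What remains is an average of i.i.d.\ terms whose law
does not depend on the sample size. We need no limit theorem for triangular
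arrays, no convergence of covariances and no uniform integrability.

Several ingredients are borrowed. The idea of transferring asymptotic normality
from the limit model through a coupling and a Lipschitz bound was developed for
extreme value estimators by \citet{bdv}. They treat i.i.d.\ data, including
block--maxima, and they also use the logarithmic distance. Separating blocks by
short gaps is classical (see \citealp{loynes}, and \citealp{llr}). The
comparison of means in \eqref{e:trim} and the mean value estimate that ends
Section \ref{s:rate} follow \citet{sm}. The Fr\'echet case is due to
\citet{smt}, and we reprove it.

Section \ref{s:est} defines the estimator and records its elementary properties.
Section \ref{s:an} states and proves the theorem. The two supporting
computations are carried out in the Appendix.

\section{The max--spectrum and tail exponent estimators}\label{s:est}

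For a sample $X(1),\ldots,X(n)$, let $n_j:=[n/2^j]$, where $[\,\cdot\,]$ is the
integer part. The block--maxima on scale $j$ and the {\it max--spectrum} are
\begin{equation}\label{e:Y}
 D(j,k):=\max_{1\le i\le2^j}X(2^j(k-1)+i)\quad\text{and}\quad
 Y_j:=\frac1{n_j}\sum_{k=1}^{n_j}\log_2D(j,k).
\end{equation}
Fix an integer $\ell\ge2$ and weights with $\sum_{i=1}^\ell w_i=0$ and
$\sum_{i=1}^\ell iw_i=1$. Given a scale $j=j(n)$, the estimators of $H=1/\alpha$
and of $\alpha$ are
\[
 \what H_n:=\sum_{i=1}^\ell w_iY_{j+i}\quad\text{and}\quad
 \what\alpha_n:=1/\what H_n.
\]

For a vector $z=(z_1,\ldots,z_N)$ of $N\ge2^\ell$ positive numbers, let $Y_i(z)$
be its max--spectrum and put $T(z):=\sum_{i=1}^\ell w_iY_i(z)$. A block on scale
$j+i$ is a union of $2^i$ blocks on scale $j$, and $n_{j+i}=[n_j/2^i]$. As the
weights sum to zero,
\begin{equation}\label{e:T}
 \what H_n=T\big(D(j,1)/s,\ldots,D(j,n_j)/s\big),\quad\text{for every }s>0.
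\end{equation}
Moreover, $|\max_ka_k-\max_ka_k'|\le\sum_k|a_k-a_k'|$, and $Y_i(z)$ is an
average over at least $N/2^{i+1}$ disjoint blocks. Hence, with $C_0$ depending
only on the weights,
\begin{equation}\label{e:Lip}
 |T(z)-T(z')|\le\frac{C_0}N\sum_{k=1}^N|\ln z_k-\ln z_k'|.
\end{equation}

Let $Z_1,Z_2,\ldots$ be i.i.d.\ standard $1$--Fr\'echet variables, so that
$\P\{Z_k\le x\}=e^{-1/x}$ for $x>0$. Put
$\psi(a):={\rm Cov}\big(\log_2Z_1,\log_2(Z_1\vee(2^a-1)Z_2)\big)$ and
\begin{equation}\label{e:cw}
 c_w:=\sum_{i,i'=1}^\ell w_iw_{i'}\Sigma_1(i,i'),\quad\text{where}\quad
 \Sigma_1(i,i'):=2^{\max\{i,i'\}}\psi(|i-i'|).
\end{equation}

\begin{lemma}\label{l:frechet}
As $N\to\infty$, we have
$\sqrt N\,\big(T(Z_1,\ldots,Z_N)-1\big)\dto\mathcal N(0,c_w)$.
\end{lemma}

\noindent This is an instance of the classical central limit theorem; see
Section \ref{s:frechet}.

\section{Asymptotic normality}\label{s:an}

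Let $X=\{X(k)\}_{k\in\mathbb Z}$ be a positive, strictly stationary time series
whose marginal c.d.f.\ satisfies \eqref{e:tail}. We assume throughout that $X$
is {\it $m$--dependent}, that is, $\{X(k)\}_{k\le0}$ is independent of
$\{X(k)\}_{k>m}$. Write $M_r:=\max_{1\le k\le r}X(k)$ and define $c(r,x)$ by
\[
 F_r(x):=\P\{M_r\le r^{1/\alpha}x\}=\exp\{-c(r,x)x^{-\alpha}\},\quad x>0.
\]
The conditions of \citet{sm} are the following. Each inequality is required for
all sufficiently large $r$ and all $x>0$.

\begin{condition}\label{c:1}
$|c(r,x)-c_X|\le c_1(x)r^{-\beta}$, where $c_X,\beta>0$ and, for some
$R\in\mathbb R$, $c_1(x)=\cO(x^{-R})$ as $x\downarrow0$.
\end{condition}

\begin{condition}\label{c:2}
$c(r,x)\ge c_2\min\{1,x^\gamma\}$, where $c_2>0$ and $0<\gamma<\alpha$.
\end{condition}

\noindent{\bf Remark:} {\it (on normalization)} Replacing $X(k)$ by
$X(k)^\alpha/c_X$ turns $c(r,x)$ into $c(r,(c_Xx)^{1/\alpha})/c_X$ and
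$\what H_n$ into $\alpha\what H_n$. The new series satisfies all of the above
assumptions, with $(\alpha,c_X,\beta,R,\gamma)$ replaced by
$(1,1,\beta,R/\alpha,\gamma/\alpha)$. The integral $d_r$ below is multiplied by
$\alpha$. {\it In all proofs we therefore take $\alpha=c_X=1$.}

\medskip
The conditions enter the argument only through the next estimate, which is
proved in Section \ref{s:rate}. Set $\rho:=\min\{1,\beta\}$.

\begin{proposition}\label{p:rate}
Under Conditions \ref{c:1} and \ref{c:2},
\[
 d_r:=\int_0^\infty\big|F_r(x)-\exp\{-c_Xx^{-\alpha}\}\big|\,\frac{dx}x
 =\cO(r^{-\rho}),\quad\text{as }r\to\infty.
\]
\end{proposition}

\begin{theorem}[Stoev and Michailidis]\label{t:main}
Let $X$ be as above and satisfy Conditions \ref{c:1} and \ref{c:2}. If the
scales $j=j(n)\in\mathbb N$ satisfy
\begin{equation}\label{e:j}
 2^j/n+n/2^{j(1+2\rho)}\longrightarrow0,\quad\text{as }n\to\infty,
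\end{equation}
then, with $c_w$ as in \eqref{e:cw},
\[
 \sqrt{n_j}\,(\what\alpha_n-\alpha)\dto\mathcal N(0,\alpha^2c_w).
\]
\end{theorem}

\begin{proof}
Write $b:=2^j$, $s:=b-m$ and $N:=n_j$. By \eqref{e:j}, $b\to\infty$,
$N\to\infty$ and $\sqrt N\,b^{-\rho}\to0$. For $k\le N$, put
\[
 V_k:=D(j,k)/s\quad\text{and}\quad
 \wtilde V_k:=\max_{1\le i\le s}X(b(k-1)+i)/s.
\]
By $m$--dependence, the $\wtilde V_k$'s are i.i.d.\ with c.d.f.\ $F_s$.

{\it We first couple the $\wtilde V_k$'s with Fr\'echet variables.} On an
enlarged probability space, draw $U_k$ uniformly from the interval
$[F_s(\wtilde V_k-),F_s(\wtilde V_k)]$, independently in $k$ given the data.
This is the usual randomized probability integral transform
\citep[Proposition 2.1]{ruschendorf}: the $U_k$'s are i.i.d.\ uniform on $(0,1)$
and, almost surely, $\wtilde V_k\le x$ if and only if $U_k\le F_s(x)$. The
variables $Z_k:=-1/\ln U_k$ are then i.i.d.\ standard $1$--Fr\'echet. Since
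$|\ln v-\ln z|=\int_0^\infty|1_{\{v\le x\}}-1_{\{z\le x\}}|\,dx/x$, Fubini's
theorem gives
\begin{equation}\label{e:couple}
 \E|\ln\wtilde V_k-\ln Z_k|
 =\int_0^\infty\E\big|1_{\{U_k\le F_s(x)\}}-1_{\{U_k\le e^{-1/x}\}}\big|\,
 \frac{dx}x=d_s.
\end{equation}

{\it We next bound the trimming error.} Relation \eqref{e:couple}, applied to an
arbitrary large block length $r$, shows that $|\E\ln(M_r/r)-\E\ln Z_1|\le d_r$.
Because $V_k\ge\wtilde V_k$, it follows that
\begin{equation}\label{e:trim}
 \E|\ln V_k-\ln\wtilde V_k|=\E\ln M_b-\E\ln M_s\le d_b+d_s+\ln(b/s).
\end{equation}

Now $\what H_n=T(V_1,\ldots,V_N)$ by \eqref{e:T}. Thus \eqref{e:Lip},
\eqref{e:couple}, \eqref{e:trim} and Proposition \ref{p:rate} yield
\[
 \E\big|\what H_n-T(Z_1,\ldots,Z_N)\big|\le C_0\big(d_b+2d_s+\ln(b/s)\big)
 =\cO(b^{-\rho})=o(N^{-1/2}).
\]
By Lemma \ref{l:frechet}, $\sqrt N(\what H_n-1)\dto\mathcal N(0,c_w)$. In
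particular $\what H_n\to1$ in probability, and so
$\sqrt N(\what\alpha_n-1)=-\sqrt N(\what H_n-1)/\what H_n$ has the same limit.
\end{proof}

\noindent{\bf Remarks}
\begin{enumerate}
\item {\it (On the limiting variance)} In \citet{sm}, the matrix $\Sigma_1$ is
printed with $2^{\min\{i,i'\}}$ in place of $2^{\max\{i,i'\}}$. This is a
misprint: \eqref{e:cw} agrees with Proposition 2.1 of \citet{smt}, and the
printed formula fails already for i.i.d.\ Fr\'echet data. Indeed, for $\ell=2$
and $w=(-1,1)$, Lemma \ref{l:frechet} gives the variance $6\psi(0)-8\psi(1)$,
whereas the printed formula gives $6\psi(0)-4\psi(1)$. Here $\psi(1)>0$, since
$\E(\log_2(Z_1\vee Z_2)\mid Z_1)$ is strictly increasing in $Z_1$. Our
constraints on the weights are those stated after Relation (2.7) of \citet{sm}.

\item {\it (On the growth of $c_1$)} The original proof invokes Proposition 3.1
of \citet{sm}, which assumes that
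$\int_1^\infty c_1(x)x^{-\alpha-1+\delta}dx<\infty$ for some $\delta>0$. That
assumption is not among the hypotheses of the theorem, and we do not use it. The
bound needed for large $x$ is derived from $m$--dependence in \eqref{e:c} below.

\item {\it (On omitting Condition \ref{c:2})} Theorem \ref{t:main} remains true
without Condition \ref{c:2}. To see this, normalize and then truncate from the
left, as in \citet{bs}. By \eqref{e:tail}, $a:=\inf_{u\ge1}u(1-F(u))>0$. Keeping
only every $(m+1)$st observation, we get
\[
 F_r(x)\le F(rx)^{r/(m+1)}\le e^{-a/((m+1)x)},\quad\text{for }x\ge1/r.
\]
So the inequality in Condition \ref{c:2} is automatic for $x\ge1/r$. Passing to
the series $X(k)\vee1$ leaves $F_r$ unchanged on that range and makes it vanish
on $(0,1/r)$, which then contributes at most $e^{-r}$ to $d_r$. Since
\eqref{e:c} does not use Condition \ref{c:2}, the argument in Section
\ref{s:rate} gives $d_r=\cO(r^{-\rho})$ for the truncated series. The proof of
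the theorem therefore applies to it. Finally, truncation changes
$\what\alpha_n$ only if $D(j,k)<1$ for some $k\le N$. This has probability at
most $NF(1)^{b/(m+1)}$, which tends to zero because $N=o(b^2)$.
\end{enumerate}

\section{Appendix}

\subsection{The rate of convergence of dependent maxima}\label{s:rate}

\begin{proof}[Proof of Proposition \ref{p:rate}]
We may assume $R\ge0$ and $c_2\le1$. Below, $C$ and the implied constants depend
on neither $r$ nor $x$. We claim that, for all large $r$,
\begin{equation}\label{e:c}
 |c(r,x)-1|\le Cr^{-\rho}(1+x^{-R}),\quad\text{for all }x>0.
\end{equation}
Choose $x_0>0$ such that $c_1(x)\le Cx^{-R}$ on $(0,x_0]$. For $x\le x_0$, the
claim follows from Condition \ref{c:1}.

For $x>x_0$, put $k:=\lceil x/x_0\rceil$ and $y:=x/k\in(x_0/2,x_0]$. Divide
$\{1,\ldots,k(r+m)\}$ into $k$ blocks of length $r$, each followed by a gap of
length $m$. The event that no observation in these blocks exceeds $rx$ has
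probability $F_r(x)^k$. The event $\{M_{kr}\le rx\}$ has probability
$F_{kr}(y)$. Each is obtained from $\{M_{k(r+m)}\le rx\}$ by dropping the
constraint on $km$ observations. Hence, by \eqref{e:tail},
\[
 |F_r(x)^k-F_{kr}(y)|\le km\,(1-F(rx))=\cO(1/r).
\]
Applying Condition \ref{c:1} at the point $(kr,y)$, we obtain
\[
 e^{-c(r,x)/y}=F_r(x)^k=e^{-c(kr,y)/y}+\cO(1/r)=e^{-1/y}+\cO(r^{-\rho}).
\]
As $y\in(x_0/2,x_0]$, taking logarithms gives $c(r,x)=1+\cO(r^{-\rho})$. This
proves \eqref{e:c}.

Now use $|e^{-u}-e^{-v}|\le|u-v|e^{-\min\{u,v\}}$ with $u=c(r,x)/x$ and $v=1/x$.
By \eqref{e:c} and Condition \ref{c:2},
\[
 d_r\le Cr^{-\rho}\int_0^\infty(1+x^{-R})\,
 e^{-c_2\min\{1,x^\gamma\}/x}\,\frac{dx}{x^2}.
\]
The integral converges at infinity because $R\ge0$, and at zero because
$\gamma<1$.
\end{proof}

\subsection{The Fr\'echet case}\label{s:frechet}

\begin{proof}[Proof of Lemma \ref{l:frechet}]
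Let $L:=2^\ell$ and $\mathbf Z:=(Z_1,\ldots,Z_L)$. The Gumbel variable
$\log_2Z_1$ has finite variance, and the maximum of $p$ of the $Z_k$'s has the
law of $pZ_1$. Thus
\[
 \E T(\mathbf Z)=\sum_{i=1}^\ell w_i(i+\E\log_2Z_1)=1.
\]
For $i\le i'$, each of the $L/2^i$ blocks on scale $i$ lies in one block on
scale $i'$ and is disjoint from the others. The maxima over two such nested
blocks have the joint law of $2^i(Z_1,\,Z_1\vee(2^{i'-i}-1)Z_2)$. Therefore
\[
 {\rm Cov}\big(Y_i(\mathbf Z),Y_{i'}(\mathbf Z)\big)
 =\frac{2^i}L\cdot\frac{2^{i'}}L\cdot\frac L{2^i}\,\psi(i'-i)
 =\frac{\Sigma_1(i,i')}L,
\]
and ${\rm Var}\,T(\mathbf Z)=c_w/L$. If $L$ divides $N$, then
$T(Z_1,\ldots,Z_N)$ is the average of $N/L$ independent copies of
$T(\mathbf Z)$, and the central limit theorem gives the result.

For general $N$, discard the last $N-L[N/L]$ variables. This removes fewer than
$L$ of the $[N/2^i]$ terms averaged in $Y_i$. It therefore changes $Y_i$ by at
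most $2L\,\E|i+\log_2Z_1|/[N/2^i]=\cO(1/N)$ in mean absolute value, which does
not affect the limit.
\end{proof}

\end{document}
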